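\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\overline{W}_2}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gl}{\mu^{\mathrm{Glauber}}_k}
\newcommand{\bG}{{\bm G}}
\newcommand{\bS}{{\bm S}}
\newcommand{\bK}{{\bm K}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bR}{{\bm R}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bY}{{\bm Y}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\btau}{{\bm\tau}}
\newcommand{\bsig}{{\bm\sigma}}

\title{A first-moment proof of sampling despite disorder chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

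\begin{abstract}
Ma and Schramm proved that the uniform distribution on the independent sets of $G(n,1/2)$ has transport disorder chaos, and that Glauber dynamics nevertheless samples from it in Wasserstein distance.

We give a short proof of both statements. A single expectation, computed in the planted model, shows that the greedy algorithm stopped at a suitable random size samples from this distribution in total variation. Both theorems follow, with no concentration estimates for the number of independent sets or of their extensions.
\end{abstract}

\section{Introduction}

Consider the task of drawing a uniformly random independent set of a graph $G$. The target distribution $\mu_G$ is the \emph{hardcore model} at fugacity $1$. For a random graph, one may try to show that this task is hard by showing that $\mu_G$ moves far, in Wasserstein distance, when a little noise is applied to $G$. This sensitivity is called \emph{transport disorder chaos}. El Alaoui, Montanari, and Sellke \cite{EAMS22}, working with spin glasses, showed that it defeats every sampler whose output law is stable under the noise.

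An efficient sampler need not be stable. Li and Schramm \cite{LS24} illustrated this with short paths in random graphs, and Zhou, Shutty, Sellke, and Jordan \cite{ZSSJ26} have recently done so with sparse spin glasses. Ma and Schramm \cite{MS25} gave an example in which the model and the algorithm are both standard: the hardcore model on $G(n,1/2)$, sampled by Glauber dynamics. The purpose of this note is to give a simpler proof of their result.

\subsection{Results}

Logarithms are in base $2$, and subsets of $[n]$ are identified with their indicator vectors. We use the distance of \cite{MS25}.

\begin{definition}[Normalized transport distance]
For a distribution $\mu$ on subsets of $[n]$, let $m(\mu)=\E_{\bX\sim\mu}|\bX|$. When $m(\mu),m(\nu)>0$, set
\[
\W(\mu,\nu)^2=\min\ \E\left\|\frac{\bX}{\sqrt{m(\mu)}}-\frac{\bY}{\sqrt{m(\nu)}}\right\|_2^2,
\]
where the minimum is over couplings of $\bX\sim\mu$ and $\bY\sim\nu$.
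\end{definition}

The first theorem says that any fixed amount of noise makes this distance asymptotically maximal. Letting $s\to0$ gives \cite[Theorem 1.2]{MS25}.

\begin{theorem}[Disorder chaos]\label{thm:chaos}
Fix $s\in(0,1)$. Let $\bG\sim G(n,1/2)$, and form $\bG'$ by resampling each pair of vertices independently with probability $s$. Then
\[
\lim_{n\to\infty}\E\,\W(\mu_{\bG},\mu_{\bG'})^2=2.
\]
\end{theorem}

Glauber dynamics $(\bS_t)$ starts from $\bS_0=\emptyset$. Step $t$ draws a uniform vertex $\bu_t$ and tosses a fair coin. On heads, $\bu_t$ is added provided the set stays independent. On tails, $\bu_t$ is deleted if it is present. Given an integer $k\ge1$, put
\[
T=\lfloor 100(\log n)2^k\rfloor,\qquad \btau=\min\bigl\{T,\ \inf\{t:|\bS_t|=k\}\bigr\},
\]
and let $\gl(G)$ be the law of $\bS_{\btau}$ on the graph $G$.

\begin{theorem}[Glauber dynamics samples in transport distance]\label{thm:glauber}
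Let $\bG\sim G(n,1/2)$, and let $k=(1-o(1))\log n$ be an integer with $k2^k=o(n)$. Then with probability $1-o(1)$,
\[
\W\bigl(\mu_{\bG},\gl(\bG)\bigr)=o(1).
\]
\end{theorem}

The case $k=\log n-30\log\log n$, rounded either way, is \cite[Theorem 1.3]{MS25}. Here $30$ may be replaced by any constant greater than $1$.

We deduce both theorems from a statement about the \emph{greedy algorithm}. It selects vertices $\bv_1,\bv_2,\dots$, each uniformly among the unselected vertices with no selected neighbor, until there are none left. Independently of the graph and the algorithm, draw $\bK\in\{0,\dots,n\}$ with
\begin{equation}\label{eq:w}
\Pr[\bK=r]=w_r:=\frac1M\binom nr2^{-\binom r2},
\end{equation}
where $M$ is the normalizing constant. Let $\bR=\{\bv_1,\dots,\bv_{\bK}\}$, or $\bR=\mathrm{FAIL}$ if fewer than $\bK$ vertices are selected. Write $\nu_G$ for the law of $\bR$ on the graph $G$.

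\begin{theorem}[Stopped greedy samples in total variation]\label{thm:greedy}
For $\bG\sim G(n,1/2)$,
\[
\E\,\tv(\nu_{\bG},\mu_{\bG})=O\bigl(1/\sqrt{\log n}\bigr).
\]
\end{theorem}

To prove this, we compare the greedy algorithm with the \emph{planted model}, which chooses the independent set first and the graph afterwards. Given the graph, the planted set has exactly the hardcore law. The likelihood ratio of the two experiments is a product with one factor per greedy step. We bound its expected logarithm using $\ln x\le x-1$ and linearity of expectation.

Theorem~\ref{thm:glauber} then has a direct explanation. Glauber dynamics is very likely to output the first $k$ vertices of a greedy run, and a few more steps of the same run give a sample from $\mu_{\bG}$.

\subsection{Discussion and open problems}

The proof in \cite{MS25} has three concentration steps. A second-moment calculation controls the number of independent sets of each size. Chernoff and union bounds control the number of one-vertex extensions of \emph{every} small set, which shows that greedy is nearly uniform up to size $\log n-C\log\log n$ for large $C$. This falls short of the typical size, $\log n-\log\log n$. To cross the gap, they control many-vertex extensions by a moment of polylogarithmic order, using the FKG inequality and three counting lemmas.

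Our proof needs none of these steps. Lemma~\ref{lem:planted} averages over the graph and the run together, so there is no union bound over the sets that greedy might visit. It therefore reaches the typical size, and there is no gap to cross.

We keep three ideas from \cite{MS25}: coupling Glauber dynamics with greedy, bounding the transport distance by nested sets, and deriving chaos from the fact that noise turns an independent $r$-set into a copy of $G(r,s/2)$. The other ingredients also have precedents. Transfer from a planted model was developed by Achlioptas and Coja-Oghlan \cite{ACO08}, and for independent sets by Coja-Oghlan and Efthymiou \cite{COE15}. There it rests on a lower bound for the number of solutions, whereas here the comparison with greedy supplies the transfer. Our likelihood ratio is a normalization of Knuth's estimator for the size of a search tree \cite{Knu75}. Related sequential estimators give approximate counting in random graphs \cite{Ras97,VBR16}. Galanis and Zhang \cite{GZ26a,GZ26b} use planting to control the weights of sequential samplers on sparse graphs. The edge exposure in Lemma~\ref{lem:couple} follows the classical analysis of greedy by Grimmett and McDiarmid \cite{GM75}.

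Ma and Schramm ask whether Glauber dynamics itself samples from $\mu_{\bG}$ in total variation. We do not settle this. Our coupling with greedy has an error term of order $k2^k/n$, which does not vanish at the typical size.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:planted} proves Theorem~\ref{thm:greedy} and bounds $m(\mu_{\bG})$. Sections~\ref{sec:chaos} and~\ref{sec:glauber} prove Theorems~\ref{thm:chaos} and~\ref{thm:glauber}.

\section{Preliminaries}\label{sec:prelim}

Bold letters denote random variables, and $n$ is assumed large. Let $c(\mu,\nu)$ be the maximum of $\E|\bX\cap\bY|$ over couplings of $\mu$ and $\nu$. Expanding the square in the definition of $\W$ gives
\begin{equation}\label{eq:overlap}
\W(\mu,\nu)^2=2-\frac{2c(\mu,\nu)}{\sqrt{m(\mu)m(\nu)}}.
\end{equation}

We use three textbook facts about distributions $P,Q$ on a finite set. Applying the same map to both cannot increase $\tv(P,Q)$. There is a \emph{maximal coupling}, in which the two samples differ with probability $\tv(P,Q)$. Finally, Pinsker's inequality states that
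\[
2\,\tv(P,Q)^2\le\KL(P\|Q):=\sum_{x:P(x)>0}P(x)\ln\frac{P(x)}{Q(x)}.
\]

\section{Stopped greedy samples from the hardcore model}\label{sec:planted}

For $0\le j<n$, let $d_j=(n-j)2^{-j}$. This is the expected number of vertices outside a fixed $j$-set with no neighbor in it, and it decreases with $j$. By \eqref{eq:w},
\begin{equation}\label{eq:rec}
w_r=\frac{d_0\cdots d_{r-1}}{M\,r!},\qquad\text{and so}\qquad \frac{w_r}{d_{r-1}}=\frac{w_{r-1}}{r}\quad(1\le r\le n).
\end{equation}
This recursion gives all that we need to know about $\bK$.

\begin{lemma}\label{lem:K}
For integers $1\le k\le n/2$, we have $\Pr[\bK<k]\le k2^k/n$. Moreover,
\[
\delta:=\E\,\frac{2^{\bK}}{n-\bK+1}=O\left(\frac1{\log n}\right).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rec},
\[
\Pr[\bK<k]=\sum_{r=1}^k\frac{r\,w_r}{d_{r-1}}\le\frac{k}{d_{k-1}}\le\frac{k2^k}{n}.
\]
Since $2^r/(n-r+1)=2/d_{r-1}$ for $r\ge1$, the same recursion gives
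\[
\delta=\frac{w_0}{n+1}+2\sum_{r=1}^n\frac{w_{r-1}}r\le\frac1n+2\Pr[\bK<k]+\frac2k.
\]
Now take $k=\lceil\frac12\log n\rceil$.
\end{proof}

We define two distributions on pairs $(\bG,\bv)$, each of which begins by drawing $\bK$.
\begin{itemize}
\item Under the \emph{planted law} $P$, we choose a uniform sequence $\bv$ of $\bK$ distinct vertices. We place no edges among them, and make every other pair an edge of $\bG$ independently with probability $1/2$.
\item Under the \emph{greedy law} $Q$, we draw $\bG\sim G(n,1/2)$ and let $\bv$ list the first $\bK$ vertices selected by greedy. If there are too few, then $\bv=\mathrm{FAIL}$.
\end{itemize}

\begin{lemma}\label{lem:planted}
$\tv(P,Q)\le\sqrt\delta$.
\end{lemma}

\begin{proof}
The support of $P$ consists of the pairs $(G,v)$ in which $v=(v_1,\dots,v_r)$ is an ordering of an independent set of $G$. For such a pair and $0\le j<r$, let $D_j\ge1$ count the vertices outside $\{v_1,\dots,v_j\}$ with no neighbor in that set. Then
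\begin{equation}\label{eq:PQ}
P(G,v)=\frac{w_r\,2^{\binom r2-\binom n2}}{n(n-1)\cdots(n-r+1)}=\frac{w_r\,2^{-\binom n2}}{d_0\cdots d_{r-1}},
\qquad
Q(G,v)=\frac{w_r\,2^{-\binom n2}}{D_0\cdots D_{r-1}}.
\end{equation}
Under $P$, condition on $\bv=v$. The $r-j$ later vertices of $v$ always count towards $D_j$, and each vertex outside $v$ counts with probability $2^{-j}$. Hence
\[
\E_P[D_j\mid\bv=v]=(r-j)+(n-r)2^{-j}\le(r-j)+d_j.
\]
Using $\ln x\le x-1$ and then $\sum_{i\ge1}i2^{-i}=2$, we get
\[
\E_P\left[\ln\frac PQ\ \middle|\ \bv=v\right]
=\sum_{j<r}\E_P\left[\ln\frac{D_j}{d_j}\ \middle|\ \bv=v\right]
\le\sum_{j<r}\frac{(r-j)2^j}{n-j}
\le\frac{2\cdot2^r}{n-r+1}.
\]
Averaging over $v$ gives $\KL(P\|Q)\le2\delta$, and Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
By \eqref{eq:rec} and \eqref{eq:PQ}, $P(G,v)=2^{-\binom n2}/(M\,r!)$. Summing over the $r!$ orderings shows that all pairs $(G,S)$ with $S$ independent in $G$ are equally likely. So under $P$, the planted set has conditional law exactly $\mu_G$ given $\bG=G$.

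Let $p$ and $q$ be the laws of the graph under $P$ and $Q$; thus $q$ is $G(n,1/2)$. Write $p\mu$ for the joint law $p(G)\mu_G(S)$, and define $q\mu$ and $q\nu$ likewise. Forgetting the order of $\bv$ maps $P$ to $p\mu$ and $Q$ to $q\nu$. Since $\tv(p\mu,q\mu)=\tv(p,q)$,
\[
\E_{\bG\sim q}\,\tv(\nu_{\bG},\mu_{\bG})=\tv(q\nu,q\mu)\le\tv(q\nu,p\mu)+\tv(p,q)\le2\,\tv(P,Q).
\]
Now apply Lemmas~\ref{lem:planted} and~\ref{lem:K}.
\end{proof}

The same comparison controls the normalization in $\W$.

\begin{corollary}\label{cor:mean}
With probability $1-o(1)$ over $\bG\sim G(n,1/2)$, we have $\frac14\log n\le m(\mu_{\bG})\le\log n$.
\end{corollary}

\begin{proof}
Let $h=\lceil\frac12\log n\rceil$. Sets of size less than $h$ have $\mu_{\bG}$-mass at most $\Pr[\bK<h]+\tv(\nu_{\bG},\mu_{\bG})$. By Lemma~\ref{lem:K} and Theorem~\ref{thm:greedy}, this is at most $1/2$ with probability $1-o(1)$, and then $m(\mu_{\bG})\ge h/2$.

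Under $P$ we have $m(\mu_{\bG})=\E_P[\bK\mid\bG]$. Markov's and Jensen's inequalities give
\[
P\bigl[m(\mu_{\bG})>\log n\bigr]\le\frac{\E_P\,2^{m(\mu_{\bG})}}n\le\frac{\E\,2^{\bK}}n\le2\delta.
\]
Under $Q$, this event therefore has probability at most $2\delta+\sqrt\delta=o(1)$.
\end{proof}

\section{The hardcore model has disorder chaos}\label{sec:chaos}

For this section we only need to know that $m(\mu_{\bG})\to\infty$ in probability. The symmetry between $\bG$ and $\bG'$ saves us from comparing their normalizations.

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Fix $\varepsilon>0$, and write $\alpha$ for the independence number. A union bound shows that for all $r\ge0$,
\[
\E\,\alpha\bigl(G(r,s/2)\bigr)\le\varepsilon r+r2^r(1-s/2)^{\binom{\lceil\varepsilon r\rceil}2}\le\varepsilon r+C,
\]
where $C$ depends only on $s$ and $\varepsilon$.

Put $\bm c=c(\mu_{\bG},\mu_{\bG'})$, $\bm m=m(\mu_{\bG})$ and $\bm m'=m(\mu_{\bG'})$. If $S'$ is independent in $\bG'$, then $|S\cap S'|\le\alpha(\bG'[S])$. Hence $\bm c\le\sum_S\mu_{\bG}(S)\,\alpha(\bG'[S])$. Given $\bG$, each of its independent sets $S$ has $\bG'[S]\sim G(|S|,s/2)$. It follows that
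\[
\E[\bm c\mid\bG]\le\varepsilon\bm m+C.
\]
The pairs $(\bG,\bG')$ and $(\bG',\bG)$ have the same law. So by \eqref{eq:overlap} and the AM--GM inequality,
\[
0\le2-\E\,\W(\mu_{\bG},\mu_{\bG'})^2\le\E\left[\frac{\bm c}{\bm m}+\frac{\bm c}{\bm m'}\right]=2\,\E\,\frac{\bm c}{\bm m}\le2\varepsilon+2C\,\E\,\frac1{\bm m}.
\]
We always have $\bm m\ge1/2$, because $\mu_{\bG}(\emptyset)\le1/2$. Corollary~\ref{cor:mean} therefore gives $\E[1/\bm m]\to0$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Glauber dynamics is close in transport distance}\label{sec:glauber}

Let $k$ be as in Theorem~\ref{thm:glauber}, so that $T=o(n)$. We first realize the output of Glauber dynamics as the beginning of a greedy run, and then continue that run to size $\bK$. Probabilities are over both $\bG\sim G(n,1/2)$ and the algorithms.

\subsection{Glauber dynamics follows a greedy run}

\begin{lemma}\label{lem:couple}
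Glauber dynamics and greedy can be coupled on each graph so that, with probability $1-o(1)$, greedy selects at least $k$ vertices and $\bS_{\btau}=\{\bv_1,\dots,\bv_k\}$.
\end{lemma}

\begin{proof}
Let $(\bA_t)_{t\ge0}$ start from $\emptyset$ and use the same vertices, coins and update rule as $(\bS_t)$, except that it never deletes. On any fixed graph, each vertex it adds is uniform among those available, and it almost surely reaches a maximal independent set. Its successive additions are therefore a greedy run $\bv_1,\bv_2,\dots$. Let $\bsig=\min\{T,\inf\{t:|\bA_t|=k\}\}$.

Let $\mathcal F_t$ record the first $t$ vertices and coins, and the subgraph induced on those vertices. This determines $\bA_0,\dots,\bA_t$, and all other edges remain independent and unbiased. Condition on $\mathcal F_t$, where $t<T\le n/2$. With probability at least $1/2$, the vertex $\bu_{t+1}$ has not been drawn before. In that case it is added with probability $\frac12\cdot2^{-|\bA_t|}$. An addition doubles $2^{|\bA_t|}$, so
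\[
\E\bigl[2^{|\bA_{t+1}|}-2^{|\bA_t|}\bigm|\mathcal F_t\bigr]\ge\tfrac14.
\]
Multiply by the indicator of the event $\{\bsig>t\}\in\mathcal F_t$, take expectations, and sum over $t<T$. This gives $\frac14\E\bsig\le\E\,2^{|\bA_{\bsig}|}\le2^k$. Consequently,
\[
\Pr[\bsig=T]\le\frac{4\cdot2^k}{T}=o(1),
\qquad
\Pr[\bu_{t+1}\in\bA_t\text{ for some }t<\bsig]\le\frac kn\,\E\bsig\le\frac{4k2^k}n=o(1).
\]
If neither event occurs, then $|\bA_{\bsig}|=k$ and the two chains agree through time $\bsig$. Thus $\btau=\bsig$ and $\bS_{\btau}=\{\bv_1,\dots,\bv_k\}$.
\end{proof}

\subsection{Continuing the run gives a transport coupling}

\begin{proof}[Proof of Theorem~\ref{thm:glauber}]
Take the coupling of Lemma~\ref{lem:couple}. Draw $\bK$ independently, and form $\bR$ from the same greedy run. Given $\bG$ and $\bR$, draw $\bY$ according to a maximal coupling of $\nu_{\bG}$ and $\mu_{\bG}$. Conditionally on $\bG$, the pair $(\bY,\bS_{\btau})$ is then a coupling of $\mu_{\bG}$ and $\gl(\bG)$.

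Let $\mathcal E$ be the event that
\[
\bS_{\btau}=\{\bv_1,\dots,\bv_k\},\qquad\bK\ge k,\qquad\bY=\bR.
\]
Each condition holds with probability $1-o(1)$, by Lemma~\ref{lem:couple}, Lemma~\ref{lem:K} and Theorem~\ref{thm:greedy} respectively. By Markov's inequality and Corollary~\ref{cor:mean}, with probability $1-o(1)$ the graph satisfies both $\Pr[\mathcal E\mid\bG]=1-o(1)$ and $m(\mu_{\bG})\le\log n$.

On $\mathcal E$ we have $|\bS_{\btau}\cap\bY|=k$, and in every case $|\bS_{\btau}|\le k$. For such a graph, \eqref{eq:overlap} therefore gives
\[
\W\bigl(\mu_{\bG},\gl(\bG)\bigr)^2\le2-\frac{2k\Pr[\mathcal E\mid\bG]}{\sqrt{k\log n}}=o(1),
\]
since $k=(1-o(1))\log n$.
\end{proof}

\end{document}
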